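# Longest Wait First for Shared Filter Ordering: Response Time and Throughput on Parallel Processors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Overlapping queries on a data stream share expensive boolean filters, which are evaluated on heterogeneous parallel processors. Existing guarantees for this problem concern the throughput of a fixed plan computed from selectivities. We analyze an online rule, Longest Wait First (LWF), and bound its response time.

Items arrive at arbitrary times, each with its own weight and its own conjunctive queries of total size at most $Q$. Assume that filter outcomes are independent, that evaluation times are exponential, and that evaluations may be preempted and may run concurrently on one item. Given processors that are faster by a factor $O(\log Q\log\log Q)$, LWF has expected weighted response time no larger than that of the best adaptive scheduler that knows the future workload. A factor $\Omega(\log Q)$ is necessary for polynomial-time schedulers unless NP ⊆ BPP.

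We also treat fixed, non-preemptive evaluation times, for a periodic i.i.d. stream with fixed queries in which every filter is sometimes false. There a variant of LWF is stable at every rate below $1/H(\Delta)$ times the maximum flow. Here $H$ is the harmonic number and each filter occurs in at most $\Delta$ queries.

If each processor hosts one filter, neither rule uses selectivities, capacities or samples. Correlations that change outcome probabilities by at most a factor $\kappa$ cost a factor $\kappa$ in speed or rate.

**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Shared filter ordering, Response time, Online scheduling, Stochastic submodular cover

## 1. INTRODUCTION

In shared filter ordering, every item of a stream must be tested against a collection of queries. A query is a conjunction of filters, and one filter evaluation serves all the queries that contain the filter. The filters run on parallel processors of limited capacity. The outcomes seen so far determine which evaluations are still useful, so the work that an item needs is both random and under the scheduler's control.

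Liu, Parthasarathy, Ranganathan and Yang [17] studied the maximum flow that such a system can carry. Their Virtual Cost Vectors algorithm (VCV) repeatedly prices the filters, calls a min-cost ordering algorithm, and samples the resulting loads. For $m$ queries over $n$ independent filters, it finds a plan within a factor $(1+\tau)(1+\log n+\log m)$ of the maximum flow, for any fixed $\tau>0$.

A flow guarantee constrains long-run average loads in a stationary workload. It does not say how long an item waits for its answers, or what happens when arrivals are bursty and the queries change. It also rests on selectivity estimates. We ask whether a single online rule can be competitive in *response time* on every workload, and how much it needs to know.

Our rule lets each item make an offer for each possible filter outcome. The offer is the item's weighted age, multiplied by the fraction of its remaining work that the outcome would remove. Each processor serves the offer with the largest expected return. We call the rule LWF, after its counterpart in broadcast scheduling.

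*Our main result (Theorem 9) is that LWF, with speed $O(\log Q\log\log Q)$, has expected weighted response time at most that of the optimal adaptive scheduler with speed one.* The theorem assumes independent outcomes and exponential evaluation times, and it allows preemption and concurrent evaluations of an item. The arrival times, weights, queries, loads and filter placement are arbitrary. The benchmark knows all of these in advance and has unlimited computing power. The speed does not depend on the length of the stream, or on the spread of the weights, loads or selectivities. The parameter $Q$ bounds the total size of an item's queries. More generally, each item may be any stochastic submodular cover instance with boolean outcomes and integer goal value at most $Q$.

Theorem 12 shows that this speed is optimal up to the $\log\log Q$ factor, unless NP ⊆ BPP. We do not know whether that factor can be removed.

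A simpler variant, $\mathrm{LWF}_0$, has guarantees with exact constants for conjunctive queries. Let $\Delta$ bound the number of queries of an item that share a filter.

- In the exponential model with one filter per processor, speed $(1+\epsilon)H(\Delta)$ makes $\mathrm{LWF}_0$ $(1+1/\epsilon)$-competitive for the total time taken to reject false queries (Theorem 6). The leading constant in this speed is optimal unless NP ⊆ BPP.
- With fixed non-preemptive evaluation times and any placement, $\mathrm{LWF}_0$ is stable at every rate below $1/H(\Delta)$ times the maximum flow (Theorem 10). This assumes a periodic i.i.d. stream, fixed queries, and filters that are false with positive probability. Since $H(\Delta)\le 1+\ln m$, it improves the ratio in [17], and it needs no bound on the capacities.

When each processor hosts one filter, *the selectivities cancel from both rules*. A processor running $\mathrm{LWF}_0$ simply takes the item that maximizes its age times the number of its pending queries that contain the processor's filter. For other placements the rules use the selectivities and loads.

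All three upper bounds tolerate correlations that change outcome probabilities by at most a factor $\kappa$, at the price of that factor in speed or rate. We do not treat unrestricted correlations or communication costs.

### 1.1 Related Work

The closest work is on flow maximization. Kodialam [16] and Condon et al. [6] solve it exactly for one query with independent filters on dedicated processors. In that case Theorem 10 says that serving the oldest useful item is stable at every rate below their optimum, with no knowledge of the instance. The reduction in [17], combined with [4], also covers one query with arbitrary correlations, which our results do not. Eddies [2] and distributed eddies [22] route items using run-time feedback, and those papers evaluate their policies experimentally. We know of no earlier competitive guarantee for response time in shared filter ordering.

For min-cost ordering, Munagala, Srivastava and Widom [19] introduced the greedy score based on the number of unresolved queries. Liu et al. [18] introduced the edge-coverage objective that we use. Deshpande, Hellerstein and Kletenik [7] developed submodular goal functions for other query types, and [12] gives the tight greedy bound. Dividing a gain by the remaining goal is due to Azar and Gamzu [3], and was extended to stochastic items in [14]. These problems have one resource and no arrivals.

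The factor $H(\Delta)$ goes back to Chvátal [5]. Our practice of charging an evaluation only on a designated outcome is close to Singla's surrogate costs [20], which give logarithmic min-cost bounds for stochastic set cover. Thus the main novelty in Theorem 10 is the policy and its queueing guarantee, more than the number $H(\Delta)$.

Speed augmentation is due to Kalyanasundaram and Pruhs [15]. Edmonds and Pruhs [9] analyzed LWF for broadcast scheduling, and we borrow the identity between the waiting time collected by the scheduler and its response time. Our prices play the role of the dual variables in [1], and of the weights in max-weight scheduling [21]. Online scheduling under polyhedral constraints [13] and online stochastic scheduling on unrelated machines [10] do not model jobs whose remaining tasks depend on observed outcomes. Our last ingredient is the covering argument behind the Hardy–Littlewood maximal inequality [11].

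## 2. PRELIMINARIES

### 2.1 Problem Formulation

There are $n$ filters and $K$ processors. Processor $k$ has capacity $b_k>0$. Filter $j$ places a load $L_{jk}$ on it, with $L_{jk}=\infty$ if $k$ does not host $j$. Every filter has a host. By rescaling we assume $L_{jk}\ge1$, and we write $\mu_{jk}=1/L_{jk}$. The placement is *dedicated* if each processor hosts exactly one filter; a filter may still have several hosts. In that case we scale the finite loads to 1. We write $H(z)=\sum_{h=1}^z 1/h$.

Item $i$ has an arrival time $a_i\ge0$, a weight $w_i>0$, and hidden outcomes $X_{ij}\in\{0,1\}$, where 0 means false. We assume that there are numbers $p_{js}\in[0,1]$ and $\kappa\ge1$ such that, almost surely,

$$p_{js}\ \le\ \Pr[X_{ij}=s\mid \text{all other outcomes of all items}]\ \le\ \kappa\,p_{js}. \tag{1}$$

Independent filters with fixed selectivities have $\kappa=1$.

Each item carries between 1 and $m$ nonempty conjunctive queries, and no filter occurs in more than $\Delta$ of them. A query is *pending* until it is *rejected* by a false filter or all its filters have been found true. An item is *resolved* when none of its queries is pending.

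The main theorem uses only the following abstraction. A *goal function* $g_i$ maps partial assignments of the filters to integers. It has $g_i(\emptyset)=0$, and it takes the same value $Q_i\in[1,Q]$ on every full assignment. It is monotone and submodular: for $\psi\subseteq\psi'$ and $j$ unassigned in $\psi'$,

$$g_i(\psi\cup\{(j,s)\})-g_i(\psi)\ \ge\ g_i(\psi'\cup\{(j,s)\})-g_i(\psi')\ \ge\ 0 .$$

The item is resolved when its observed outcomes have value $Q_i$.

For conjunctive queries, let a query $q$ contribute $|q|$ if it has been rejected, and otherwise the number of its filters found true. On the subsets of any full assignment, this contribution is a nonnegative linear function truncated at $|q|$. The sum over the queries is therefore a goal function, with $Q_i=\sum_q|q|\le nm$.

**DEFINITION 1.** *Consider a finite list of items whose arrival times, weights and goal functions are fixed in advance. The response time $F_i$ is the time from $a_i$ until item $i$ is resolved. The Response Time Problem is to minimize $\mathbf E\sum_i w_iF_i$. For conjunctive queries, the total rejection time is the sum, over all items and all their false queries, of the time from arrival to rejection.*

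**DEFINITION 2** ([17]). *Suppose all items have the same queries and the same outcome distribution. A plan is a distribution over decision trees that resolve an item, where each node names a filter and a processor. Let $A_{jk}$ be the probability that the plan evaluates $j$ on $k$. The maximum flow $r^*$ is the largest $r$ for which some plan satisfies $r\sum_j A_{jk}L_{jk}\le b_k$ for all $k$, where the sum is over the filters hosted on $k$.*

### 2.2 Clock Formulation

Except in Section 6, evaluating $j$ on $k$ takes an independent exponential time with mean $L_{jk}/b_k$. Preemption is allowed, and several processors may work on the same item.

We use the standard equivalent description. Processor $k$ has a Poisson clock of rate $b_k$. At each tick it may *attempt* one pair $(i,j)$, where $i$ has arrived and $X_{ij}$ has not yet been revealed. An independent coin, tossed after this choice, completes the attempt with probability $\mu_{jk}$. A completed attempt reveals $X_{ij}$. A scheduler with *speed* $\sigma$ has clock rates $\sigma b_k$.

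The *benchmark* is an arbitrary scheduler with speed one. It knows the entire list of items and the joint distribution of the outcomes, but it learns an outcome only by evaluating it. We run our algorithm and the benchmark on the same outcomes $X$, with independent clocks and coins. Stars mark the benchmark's quantities. We may assume that the benchmark has finite expected cost.

## 3. OUR APPROACH IN BRIEF

The analysis rests on four observations.

First, the backlog itself supplies the virtual costs that VCV has to compute. We treat the highest bid at a processor as its current price, and let an item pay its offer whenever it receives the outcome it bid for. The payments of item $i$ total at most $H(Q)w_iF_i$. On the other hand, a processor with speed $\sigma$ collects its price at a rate proportional to $\sigma$. So prices, integrated over time, are at most about $H(Q)/\sigma$ times our own cost.

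Second, no scheduler knows $X_{ij}$ when it decides to evaluate it. The same factor $p_{js}$ therefore appears in what our processors collect and in what the benchmark can achieve, and it cancels. This needs care, because prices depend on outcomes. When we charge a benchmark evaluation of $(i,j)$, we use only the prices that were in force before our own algorithm learned $X_{ij}$.

Third, an item that waits long proves that the benchmark's evaluations of that item were expensive. Those evaluations finish the item, so together they always attract a large offer, and the offer was not accepted. For rejection times, this observation and the integral

$$\int_0^\infty\min\{\Delta,\lfloor y/v\rfloor\}\,dv=\sum_{h=1}^{\Delta}\frac yh=y\,H(\Delta) \tag{2}$$

are all that we need.

Fourth, response times raise a problem of time scales. The benchmark evaluates a filter at one time, while our item meets a high price at another. The distance between these times differs from item to item, so one spike in the price can be blamed by items at every scale. Bounding this by the ordinary maximal function fails, since that function is not bounded in $L^1$. However, the remaining goal of an item halves at most $\log_2Q$ times, and between halvings its gains only decrease. A spike can therefore be blamed only if it lasts for an $\Omega(1/\log Q)$ fraction of the item's wait. This leaves $O(\log\log Q)$ relevant scales.

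## 4. LWF ALGORITHM

Let $\psi_i(t)$ be the outcomes of item $i$ revealed strictly before time $t$. Define the remaining goal and the gains by

$$R_i(t)=Q_i-g_i(\psi_i(t)),\qquad G_{ijs}(t)=g_i(\psi_i(t)\cup\{(j,s)\})-g_i(\psi_i(t)).$$

We set $G_{ijs}(t)=0$ if $j$ is already assigned. For conjunctive queries, let $d_{ij}(t)$ be the number of pending queries of item $i$ that contain $j$. We set $d_{ij}(t)=0$ if $j$ is already assigned or $i$ has not arrived.

**Algorithm 1** LWF, at a tick of processor $k$ at time $t$

1. Choose a *side* $s\in\{0,1\}$ by a fair coin.
2. The *candidates* are the pairs $(i,j)$ with $a_i\le t$, $\mu_{jk}>0$ and $G_{ijs}(t)>0$.
3. The *offer* of a candidate is $\phi_{ijs}(t)=w_i\,(t-a_i)\,G_{ijs}(t)/R_i(t)$.
4. Its *bid* is $\mu_{jk}\,p_{js}\,\phi_{ijs}(t)$.
5. Attempt a candidate with the largest bid, if there is a candidate.

The variant $\mathrm{LWF}_0$ always takes $s=0$. Its candidates are the hosted pairs with $d_{ij}(t)>0$, and its offers are $\phi_{ij0}(t)=(t-a_i)\,d_{ij}(t)$. Both rules break ties in a fixed way. Both record whichever outcome is revealed, even if it differs from the chosen side.

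The *price* $\beta_{ks}(t)$ is the largest bid at processor $k$ on side $s$ at time $t$. It is zero when there is no candidate, and for $t<0$.

Under a dedicated placement, $\mu_{jk}p_{js}$ is the same for all candidates in Step 4. The processor can then just take the largest offer, which involves no selectivity, load or capacity.

## 5. ANALYSIS OF LWF

Call a random variable *$(i,j)$-free* if it is a function of the outcomes other than $X_{ij}$ and of the schedulers' clocks, coins and internal randomness. Let $\tau_{ij}\le\infty$ be the time at which our algorithm reveals $X_{ij}$.

**LEMMA 3.** *For any scheduler, the time at which it reveals $X_{ij}$ is $(i,j)$-free, and so are its choices up to that time and its states before the revelation. If $Y\ge0$ is $(i,j)$-free, then*

$$p_{js}\,\mathbf E[Y]\ \le\ \mathbf E\big[Y\,\mathbf 1\{X_{ij}=s\}\big]\ \le\ \kappa\,p_{js}\,\mathbf E[Y].$$

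PROOF. Two runs that differ only in $X_{ij}$ coincide until this value is revealed. For the inequalities, condition on everything except $X_{ij}$ and apply (1). □

In particular $d_{ij}(t)$ is $(i,j)$-free for every $t$, because it vanishes after $\tau_{ij}$.

Let $N(t)$ count the false queries of arrived items that were not rejected before $t$. The total rejection time equals $\int_0^\infty N(t)\,dt$. We first bound the prices from above.

**LEMMA 4.** *At speed $\sigma$, LWF and $\mathrm{LWF}_0$ have finite expected response times. LWF satisfies*

$$\frac\sigma2\sum_{k,s}b_k\,\mathbf E\!\int_0^\infty\!\beta_{ks}(t)\,dt\ \le\ H(Q)\,\mathbf E\sum_i w_iF_i, \tag{3}$$

*and $\mathrm{LWF}_0$ satisfies*

$$\sigma\sum_{k}b_k\,\mathbf E\!\int_0^\infty\!\beta_{k0}(t)\,dt\ \le\ \mathbf E\!\int_0^\infty\! N(t)\,dt. \tag{4}$$

PROOF. While an arrived item is unresolved, some processor has a candidate on some side. For LWF this follows from submodularity, and for $\mathrm{LWF}_0$ it is immediate. Evaluations then complete at a rate bounded away from zero. There are finitely many pairs to evaluate, so the expected response times are finite.

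Say that a tick *collects* the offer $\phi_{ijs}(t)$ if it has side $s$, attempts $(i,j)$, completes, and reveals $X_{ij}=s$. The event that the tick attempts $(i,j)$, and the offer on that event, are $(i,j)$-free and independent of the completion coin. By Lemma 3, the expected amount collected at the tick is at least the expected winning bid.

Under LWF, the ticks of processor $k$ with side $s$ form a Poisson process of rate $\sigma b_k/2$, and $\beta_{ks}(t)$ is determined by the history before $t$. So the expected total collected is at least the left side of (3). In the same way, under $\mathrm{LWF}_0$ it is at least the left side of (4).

Under LWF, a collection from item $i$ lowers its remaining goal from some $R$ to $R-G$. The amount collected is at most

$$w_iF_i\,G/R\ \le\ w_iF_i\,\big(H(R)-H(R-G)\big).$$

These bounds sum to at most $w_iF_iH(Q)$, which proves (3). Under $\mathrm{LWF}_0$, a collection equals the sum of the rejection times of the queries that it rejects. This proves (4). □

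Next we bound what can be charged to the benchmark. Write each evaluation that it completes as $e=(i,j,k,s,u)$, meaning that processor $k$ reveals $X_{ij}=s$ at time $u$. Almost surely $\mu_{jk}p_{js}>0$ for every such $e$.

**LEMMA 5.** *Let $Y_{ijks}(u)$ and $Y_{ks}(u)$ be nonnegative random functions of $u$, determined by $X$ and the run of our algorithm. Suppose that each $Y_{ijks}$ is $(i,j)$-free and that $Y_{ijks}\le Y_{ks}$ pointwise. Then*

$$\mathbf E\sum_{e=(i,j,k,s,u)}\frac{Y_{ijks}(u)}{\mu_{jk}\,p_{js}}\ \le\ \kappa\sum_{k,s}b_k\,\mathbf E\!\int_0^\infty\! Y_{ks}(u)\,du .$$

PROOF. Fix $k$, $s$ and $\nu$. Let $u$ be the time of the $\nu$-th tick of the benchmark's processor $k$. Let $I_{ij}$ indicate that this tick attempts $(i,j)$.

The variable $I_{ij}Y_{ijks}(u)$ is $(i,j)$-free. The tick's completion coin is independent of this variable and $X$ jointly. By Lemma 3, the expected contribution of the tick with outcome $s$ is at most

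$$\kappa\sum_{i,j}\mathbf E\big[I_{ij}Y_{ijks}(u)\big]\ \le\ \kappa\,\mathbf E\big[Y_{ks}(u)\big].$$

The benchmark's clock is independent of the function $Y_{ks}$. Summing over $\nu$ therefore gives $\kappa b_k\,\mathbf E\int_0^\infty Y_{ks}(u)\,du$. □

These two lemmas already settle rejection times.

**THEOREM 6.** *Consider conjunctive queries and a dedicated placement in the model of Section 2.2, with outcomes satisfying (1). For every $\epsilon>0$, the expected total rejection time of $\mathrm{LWF}_0$ at speed $(1+\epsilon)\kappa H(\Delta)$ is at most $1+1/\epsilon$ times that of the benchmark.*

PROOF. Fix $t$. Consider a query counted in $N(t)$ but not in $N^*(t)$. The benchmark rejected it by an evaluation $(i,j,k,0,u)$ with $u<t$. Our algorithm has not evaluated $(i,j)$, so the query is counted in $d_{ij}(t)$. Hence

$$N(t)\ \le\ N^*(t)+\sum_{e=(i,j,k,0,u),\ u<t}d_{ij}(t).$$

Put $Y_{ijk0}(u)=\mu_{jk}p_{j0}\,d_{ij}(t)\,\mathbf 1\{a_i\le u<t\}$, and let all the functions for $s=1$ be zero.

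Let $j$ be the filter hosted on $k$, and suppose $p_{j0}>0$; otherwise take $Y_{k0}=0$. For $a_i\le u<t$, the definition of the price gives $p_{j0}(t-u)d_{ij}(t)\le\beta_{k0}(t)$. So Lemma 5 applies with

$$Y_{k0}(u)=p_{j0}\min\left\{\Delta,\left\lfloor\frac{\beta_{k0}(t)}{p_{j0}(t-u)}\right\rfloor\right\}\mathbf 1\{u<t\}.$$

By (2), the integral of $Y_{k0}$ is at most $H(\Delta)\beta_{k0}(t)$. Therefore

$$\mathbf E N(t)\ \le\ \mathbf E N^*(t)+\kappa H(\Delta)\sum_kb_k\,\mathbf E\beta_{k0}(t).$$

Integrate over $t$ and apply (4). This gives $\mathbf E\int N\le\mathbf E\int N^*+\frac1{1+\epsilon}\mathbf E\int N$. The left side is finite, so the theorem follows. □

We now turn to response times under LWF. Let $\lambda=\lfloor\log_2Q\rfloor+1$.

A *frame at $u$* consists of a bounded open interval $I\ni u$ and $\lambda$ disjoint open subintervals $J_1,\dots,J_\lambda$ of $I$, each of length $|I|/(8\lambda)$. All endpoints are rational, so there are only countably many frames. For a measurable function $f:\mathbb R\to[0,\infty)$, define

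$$(\mathcal Mf)(u)=\sup_{\text{frames at }u}\ \frac1\lambda\sum_{c=1}^{\lambda}\ \inf_{t\in J_c}f(t).$$

The operator $\mathcal M$ is monotone. Unlike the ordinary maximal operator, it is bounded in $L^1$.

**LEMMA 7.** $\displaystyle\int\mathcal Mf\ \le\ 16\,H(\lambda)\int f.$

PROOF. For $y>0$ let $E_y=\{t:f(t)>y\}$. Let $\nu_y(u)\in\{0,\dots,\lambda\}$ be the largest number of subintervals of a single frame at $u$ that are contained in $E_y$. Since $\inf_Jf\le\int_0^\infty\mathbf 1\{J\subseteq E_y\}\,dy$, we have

$$(\mathcal Mf)(u)\ \le\ \frac1\lambda\int_0^\infty\nu_y(u)\,dy. \tag{5}$$

Fix $y$ and $h\in\{1,\dots,\lambda\}$. If $\nu_y(u)\ge h$, then $u$ lies in an open interval $I$ with $|I|\le(8\lambda/h)\,|I\cap E_y|$. Any compact subset of the union of these intervals is covered by finitely many of them. In a minimal such cover, no point lies in more than two intervals. So the compact set has measure at most $16\lambda|E_y|/h$, and hence so does the union.

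Summing over $h$ gives $\int\nu_y(u)\,du\le16\lambda H(\lambda)|E_y|$. Now integrate (5) over $u$, and use $\int_0^\infty|E_y|\,dy=\int f$. □

Call item $i$ *late* if $F_i^*<2F_i$. Define the stopped prices

$$\beta^{ij}_{ks}(t)=\beta_{ks}(t)\,\mathbf 1\{t\le\tau_{ij}\}.$$

By Lemma 3, the whole function $\beta^{ij}_{ks}$ is $(i,j)$-free. Let $\mathcal E_i$ be the set of evaluations that the benchmark completes on item $i$ until it resolves the item.

**LEMMA 8.** *Almost surely, every late item $i$ satisfies*

$$w_iF_i\ \le\ 4\sum_{(i,j,k,s,u)\in\mathcal E_i}\frac{(\mathcal M\beta^{ij}_{ks})(u)}{\mu_{jk}\,p_{js}}.$$

PROOF. Write $a=a_i$ and $F=F_i$. Divide $(a+F/2,\,a+F]$ into $2\lambda$ cells of length $F/(4\lambda)$, each closed on the right.

On this interval $1\le R_i(t)\le Q$, so the nonincreasing function $\lfloor\log_2R_i(t)\rfloor$ takes at most $\lambda$ values. It is therefore constant on at least $\lambda$ of the cells. Choose $\lambda$ such cells, with right endpoints $t_1,\dots,t_\lambda$.

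Since the item is late, the times of the evaluations in $\mathcal E_i$ almost surely lie in $(a,a+2F)$. Choose an open interval $I$, with rational endpoints and $|I|<2F$, that contains these times and all the cells. Then $|I|/(8\lambda)<F/(4\lambda)$. So the $c$-th chosen cell contains an open interval $J_c$ with rational endpoints and length $|I|/(8\lambda)$. These intervals form a frame at the time $u$ of every evaluation in $\mathcal E_i$.

Fix $c$ and $(i,j,k,s,u)\in\mathcal E_i$. We claim that

$$\inf_{t\in J_c}\beta^{ij}_{ks}(t)\ \ge\ \mu_{jk}\,p_{js}\cdot\frac{w_iF}4\cdot\frac{G_{ijs}(t_c)}{R_i(t_c)}. \tag{6}$$

This is trivial if $G_{ijs}(t_c)=0$. Otherwise $t_c\le\tau_{ij}$, and every $t\in J_c$ satisfies:

- $G_{ijs}(t)\ge G_{ijs}(t_c)>0$, by submodularity;
- $R_i(t)\le2R_i(t_c)$, by the choice of the cell;
- $t-a\ge F/2$.

Thus $(i,j)$ is a candidate at processor $k$ on side $s$ at time $t$, and its bid is at least the right side of (6). This proves the claim.

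The outcomes in $\mathcal E_i$ have value $Q_i$, and they are consistent with $\psi_i(t_c)$. Monotonicity and submodularity give

$$\sum_{(i,j,k,s,u)\in\mathcal E_i}G_{ijs}(t_c)\ \ge\ R_i(t_c).$$

Divide (6) by $\mu_{jk}p_{js}$, sum over $\mathcal E_i$, and average over $c$. The right side becomes at least $w_iF/4$. By the definition of $\mathcal M$, the left side is at most the sum in the statement. □

**THEOREM 9.** *Consider the model of Section 2.2, with any placement and with outcomes satisfying (1). Take any finite list of items with arbitrary arrival times, weights, and goal functions of value at most $Q$. At any speed*

$$\sigma\ \ge\ 256\,\kappa\,H(Q)\,H(\lfloor\log_2Q\rfloor+1),$$

*LWF satisfies $\mathbf E\sum_iw_iF_i\le\mathbf E\sum_iw_iF_i^*$ against every benchmark.*

PROOF. Let $W=\mathbf E\sum_iw_iF_i$, and let $W^*$ be the corresponding quantity for the benchmark. An item that is not late has $F_i\le F_i^*/2$. Such items contribute at most $W^*/2$ to $W$.

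For the late items, apply Lemma 8. Then apply Lemma 5 with $Y_{ijks}=\mathcal M\beta^{ij}_{ks}$ and $Y_{ks}=\mathcal M\beta_{ks}$. The first of these functions is $(i,j)$-free, and it is dominated by the second. Using Lemma 7 and then (3), we get

$$\begin{aligned}
\mathbf E\sum_{i\text{ late}}w_iF_i&\le4\kappa\sum_{k,s}b_k\,\mathbf E\!\int\mathcal M\beta_{ks}\\
&\le64\,\kappa H(\lambda)\sum_{k,s}b_k\,\mathbf E\!\int\beta_{ks}\\
&\le\frac{128\,\kappa H(\lambda)H(Q)}{\sigma}\,W\ \le\ \frac W2 .
\end{aligned}$$

Hence $W\le W^*/2+W/2$. By Lemma 4, $W$ is finite, so $W\le W^*$. □

## 6. FIXED EVALUATION TIMES

For throughput we can drop exponential times, preemption and concurrency. In this section, evaluating $j$ on $k$ takes exactly $L_{jk}/b_k$ time and cannot be interrupted. An item is at no more than one processor at a time. Items $i=0,1,2,\dots$ arrive at times $a_i=i/r$. They have i.i.d. outcome vectors and the same conjunctive queries.

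$\mathrm{LWF}_0$ now acts whenever a processor is free. The processor considers the candidates whose item is not at another processor, and starts one with the largest bid. It stays idle only while there is no such candidate. At any one instant, arrivals and completions are recorded first, and free processors then choose in index order. There is no speed augmentation.

**THEOREM 10.** *In this model, consider any placement. Suppose that (1) holds and that $p_{j0}>0$ for all $j$. If $r<r^*/(\kappa H(\Delta))$, then $\mathrm{LWF}_0$ is stable: the number $U(t)$ of unresolved items satisfies*

$$\sup_{T\ge1}\ \frac1T\int_0^T\mathbf E\,U(t)\,dt<\infty .$$

PROOF. Let $\beta_k(t)$ be the winning bid of the evaluation in progress at $k$ at time $t$, or zero if $k$ is idle. Let $D$ be the largest evaluation time. Lemma 3 holds in this model with the same proof.

*Upper bound on prices.* An evaluation of $(i,j)$ started on $k$ at time $t'$ adds $p_{j0}(t'-a_i)d_{ij}(t')$ to $b_k\int\beta_k$. By Lemma 3, we may replace $p_{j0}$ by $\mathbf 1\{X_{ij}=0\}$ without decreasing the expectation.

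If $X_{ij}=0$, then the $d_{ij}(t')$ queries concerned are false and have been pending since $a_i$. This evaluation rejects them, since no other processor holds the item. So no query is counted twice. Summing over the evaluations started by time $T$ gives

$$\sum_kb_k\,\mathbf E\!\int_0^T\!\beta_k(t)\,dt\ \le\ \mathbf E\!\int_0^T\!N(t)\,dt. \tag{7}$$

*Prices bound ages.* Fix $t$ and $k$. Let $t'\ge t-D$ be the start time of the evaluation in progress at $k$, or let $t'=t$ if $k$ is idle. Call an item *hidden from $k$* if it was at another processor when $k$ made its decision at $t'$. Fewer than $K$ items are hidden from $k$.

For every other item $i$, every $j$ hosted on $k$, and every $h\ge1$,

$$d_{ij}(t)\ge h\quad\Longrightarrow\quad t-a_i\ \le\ D+\frac{L_{jk}\,\beta_k(t)}{p_{j0}\,h}. \tag{8}$$

Indeed, either the item arrived after $t'$, or it was available at $t'$ with $d_{ij}(t')\ge h$ and a bid of at most $\beta_k(t)$.

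*Comparison with an optimal plan.* Run an optimal plan on each item, with independent internal randomness. Let $\xi_{ijk}$ indicate that the plan evaluates $j$ on $k$ for item $i$. This variable is $(i,j)$-free. For fixed $j$ and $k$, these variables are i.i.d. with mean $A_{jk}$. Every false query contains a false filter that the plan evaluates. By Lemma 3,

$$\mathbf EN(t)\ \le\ \kappa\sum_{j,k}p_{j0}\,\mathbf E\sum_i\xi_{ijk}\,d_{ij}(t). \tag{9}$$

Choose $\delta\in(0,1)$ such that $\rho=(1+\delta)\kappa H(\Delta)\,r/r^*<1$. Let $S_\nu$ be the sum of $\xi_{ijk}$ over the $\nu$ most recent items at time $t$, and put

$$Z_{jk}(t)=\max_{\nu\ge0}\big(S_\nu-(1+\delta)A_{jk}\nu\big).$$

If $A_{jk}=0$, this variable is zero. Otherwise the Chernoff bound gives $\mathbf EZ_{jk}(t)\le\sum_{\nu\ge1}\nu e^{-\delta^2A_{jk}\nu/3}$, a finite bound independent of $t$.

At most $rv+1$ items have age at most $v$. At most $(1+\delta)A_{jk}(rv+1)+Z_{jk}(t)$ of them have $\xi_{ijk}=1$. Apply this with $v$ equal to the bound in (8), and sum over $h=1,\dots,\Delta$. For $j$ hosted on $k$, we obtain

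$$p_{j0}\sum_i\xi_{ijk}d_{ij}(t)\ \le\ (1+\delta)\,rA_{jk}L_{jk}H(\Delta)\,\beta_k(t)+\Delta\big(K+2(rD+1)+Z_{jk}(t)\big).$$

Substitute this into (9), and use $\sum_jA_{jk}L_{jk}\le b_k/r^*$. For a constant $C$ independent of $t$,

$$\mathbf EN(t)\ \le\ \rho\sum_kb_k\,\mathbf E\beta_k(t)+C .$$

The integrals in (7) are finite for each $T$. Combining the last inequality with (7) gives

$$\sum_kb_k\,\mathbf E\int_0^T\beta_k(t)\,dt\ \le\ \frac{CT}{1-\rho}. \tag{10}$$

*All unresolved items.* An unresolved item has $d_{ij}(t)\ge1$ for some $j$, whether its pending queries are true or false. Let $k$ be a host of $j$. The item is either hidden from $k$ or satisfies the age bound (8) with $h=1$. Let $C'$ be the largest finite value of $L_{jk}/p_{j0}$. Then

$$U(t)\ \le\ K^2+1+r\Big(D+C'\sum_k\beta_k(t)\Big),$$

and (10) completes the proof. □

## 7. A LOWER BOUND ON THE SPEED

We return to the model of Section 2.2, and use the following result.

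**FACT 11** ([8]). *For every $\epsilon>0$, it is NP-hard to approximate set cover within a factor $(1-\epsilon)\ln m$, on instances with $m$ elements and polynomially many sets.*

**THEOREM 12.** *Fix $\epsilon\in(0,1)$ and a polynomial $c=c(n,m)\ge1$. Unless NP ⊆ BPP, no randomized polynomial-time scheduler with speed $(1-\epsilon)\ln m$ is $c$-competitive for expected total response time. The same holds for expected total rejection time. Both claims hold for dedicated placements, unit weights, known deterministic outcomes, and item-dependent conjunctive queries with $Q\le\mathrm{poly}(m)$.*

PROOF. Take a set cover instance from Fact 11 with $n$ sets and optimum $z$; we can try all values of $z$. We may assume that $\sigma=(1-\epsilon)\ln m\ge1$.

Create one filter for each set, on its own processor of capacity 1. Every filter is false on every item. Each element defines a query, namely the conjunction of the sets that contain it. At each of the times $0,z,\dots,(B-1)z$, release $n$ items. Their query collections are the $n$ cyclic shifts of this collection over the filter indices. An item is resolved exactly when its evaluated filters form a shifted set cover.

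Let the benchmark use the shifts of an optimal cover, serving each processor in arrival order. Each processor receives exactly $z$ evaluations per batch. Let $\Pi(t)$ count a processor's ticks, and let $V=\sup_{t\le Bz}|\Pi(t)-t|$. Just after any batch arrives, the processor's queue has length at most $z+2V$. Doob's inequality gives $\mathbf EV\le2\sqrt{Bz}$. Summing over processors, each item has expected response time at most

$$n\big(z+4\sqrt{Bz}\big)\le5nz\sqrt B .$$

An item's total rejection time lies between its response time and $m$ times its response time. So a scheduler that is $c$-competitive for either objective has expected average response time at most $5cmnz\sqrt B$.

Fix a small constant $\delta>0$, and take $B=\lceil(50cmn/\delta^2)^2\rceil$. The last bound is then at most $\delta^2zB/10$. Apply Markov's inequality twice. With probability at least $9/10$, at least $(1-\delta)nB$ items have response time at most $\delta zB$, and so are resolved by time $(1+\delta)zB$. By Chebyshev's inequality, with probability at least $9/10$ the scheduler has at most $(1+\delta)^2\sigma nzB$ ticks by that time.

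Simulate the scheduler up to this time, which takes polynomial time. With probability at least $4/5$, some item is resolved using at most $(1+\delta)^2\sigma z/(1-\delta)$ evaluations. These evaluations give a set cover. For small enough $\delta$, its size is at most $(1-\epsilon/2)\,z\ln m$. By Fact 11, this implies NP ⊆ BPP. □

These instances have $\kappa=1$, $\log Q=O(\log m)$ and $H(\Delta)\le1+\ln m$. Thus, for polynomial-time schedulers and unless NP ⊆ BPP, the speed in Theorem 9 is within a factor $O(\log\log Q)$ of the best possible, and the leading constant of the speed in Theorem 6 cannot be reduced.
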